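# Short Convergence Proofs for Minimax Optimization over Infinite-Dimensional Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Furuya, Okuda, Suetake and Sawada state two convergence theorems for gradient descent-ascent over spaces of functions and measures. We treat both with short, self-contained arguments. We prove the convex-concave theorem at full strength, with fewer assumptions and a smaller constant. The nonconvex-concave theorem is false as printed. We show that it needs two corrections and prove the corrected statement under weaker assumptions than the original ones. This proof uses a potential that maximizes the objective *plus* a squared distance to the current dual iterate. It needs no Lipschitz continuity of the maximizer, no smoothness of the max function, and no recursion for the tracking error.

## 1 Introduction

Generative adversarial networks (GANs) and adversarial methods for unsupervised domain adaptation (UDA) are trained by descending in some variables while ascending in another. Furuya et al. (2023), cited below as FOSS, study this process directly on spaces of continuous functions and probability measures. Their Theorem 10 bounds the error in the minimax value for a convex-concave objective. Their Theorem 17 bounds averaged gradients for a nonconvex, strongly concave objective. All such references, and our counterexamples, concern the arXiv version of December 2023.

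Our proofs rest on one elementary fact: a strongly convex function grows quadratically away from its minimizer. In each setting we write a one-step inequality against an arbitrary comparison point and choose that point only at the end. In the convex-concave setting this strategy is classical. In the nonconvex-concave setting, for an objective $\mathcal G$ that is $\beta$-strongly concave in $\varphi$, it leads to the potential

$$
W(x,\varphi):=\sup_{v}\Big\{\mathcal G(x,v)+\frac{\beta}{4}\|v-\varphi\|^2\Big\}. \tag{1}
$$

Adding one estimate for the ascent step to one for the descent step shows that $W$ decreases.

**Contributions**

- **(A)** We prove FOSS Theorem 10 with $\frac32B^2$ in place of $6B^2$, for arbitrary positive step sizes, and with one of its three smoothness assumptions (Section 5.1).
- **(B)** We use (1) to prove a corrected FOSS Theorem 17 (Section 5.2). The gradient must account for the projection, and the constant needs a factor that the original proof drops in its last step. Counterexamples rule out the printed statement on both counts (Section 6.2).

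## 2 Related Work

For convex-concave problems, telescoping squared distances and applying Jensen's inequality is a standard argument (Zinkevich, 2003; Nedić and Ozdaglar, 2009; Nemirovski et al., 2009). Its one-step estimate is the three-point inequality of Chen and Teboulle (1993), and Hsieh et al. (2019) give a version for measures. We use this argument and do not claim to shorten its summation step. We run it directly on one-sided differentials, so it needs no projection, completeness, or representation of the differentials. We also prove a joint tangent inequality. The classical argument takes that inequality as input, and FOSS attribute it to joint convexity, which alone does not suffice (Example 1).

For nonconvex, strongly concave problems, write $\Phi(x)$ for the inner maximizer and $G(x)$ for the maximum. FOSS follow Lin et al. (2020), whose proof has five stages:

1. Show that $\Phi$ is Lipschitz.
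2. Use the theorem of Danskin (1967) to show that $G$ has a Lipschitz gradient.
3. Derive an inexact descent inequality.
4. Combine the contraction of the ascent step with the drift of $\Phi$ into a recursion for $\|\varphi_n-\Phi(x_n)\|^2$.
5. Unroll the recursion and exchange a double sum.

The recent simplified proof of Tapia-Riera et al. (2026), for alternating updates, keeps all five stages and imports the first two from Cohen and Teboulle (2025). Chen et al. (2021) replace the fifth by the potential $G+c\|\varphi-\Phi\|^2$. Yang et al. (2022) use $G+c(G-\mathcal G)$ for unconstrained alternating updates, together with the smoothness of $G$. Xu et al. (2020) work with differences of successive iterates and measure the stationarity of $\mathcal G$ rather than $G$.

Our proof never compares the maximizers at two different points, so stages 1, 2, 4 and 5 disappear. The rate itself is known, also with constraints (Boţ and Böhm, 2023). The ascent inequality (12) and the gradient mapping are standard (Nesterov, 2004; Bubeck, 2015). Moreau envelopes have served as potentials in the minimizing variable (Davis and Drusvyatskiy, 2019), and Dong et al. (2026) use one in the maximizing variable, where the quadratic is subtracted. We are not aware of an earlier analysis of descent-ascent that adds it, as (1) does.

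## 3 Preliminary

Each variable lies in its own real inner product space, and we write $\|\cdot\|$ for all the norms. The one-sided Gâteaux differential is

$$
dq_z(u):=\lim_{t\downarrow0}\frac{q(z+tu)-q(z)}{t}.
$$

**Strong convexity.** A real function $q$ on a convex set $S$ is $\beta$-strongly convex if, for $z,z'\in S$ and $t\in[0,1]$,

$$
q((1-t)z+tz')\le(1-t)q(z)+tq(z')-\tfrac\beta2t(1-t)\|z'-z\|^2.
$$

We allow $\beta=0$, which is convexity. A squared distance $\|\cdot-z_0\|^2$ is $2$-strongly convex.

**Lemma 1.** *If $q$ is $\beta$-strongly convex on $S$, then*

$$
q(z')\ge q(z)+dq_z(z'-z)+\tfrac\beta2\|z'-z\|^2,\qquad z,z'\in S.
$$

*If $z$ minimizes $q$ on $S$, the differential is nonnegative and may be omitted.*

*Proof.* Subtract $q(z)$ in the definition, divide by $t$, and let $t\downarrow0$. ∎

**Projections.** Let $P$ be the projection onto a nonempty closed convex subset $S$ of a Hilbert space. The differential of $\|\cdot-u\|^2$ at its minimizer $Pu$ is nonnegative in feasible directions, so

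$$
\langle u-Pu,\;z-Pu\rangle\le0,\qquad z\in S. \tag{2}
$$

## 4 Problem Setting

Let $X$ be a compact subset of a Euclidean space. Write $\mathcal C(X)$, $\mathcal M(X)$ and $\mathcal P(X)$ for its continuous functions, finite signed measures and probability measures. Following Chu et al. (2019), FOSS model UDA by

$$
\mathcal K(\psi,\mu,\varphi)=R(\psi,\mu)+\int\varphi\,d\mu-J_{\nu_0}^\star(\varphi).
$$

Here $\psi$ is a predictor, $\mu$ a distribution, $\varphi$ a discriminator, $R$ a risk, and $J_{\nu_0}^\star$ the convex conjugate of a discrepancy from a target $\nu_0$. The case $R=0$ describes GANs. Taking $\mu$ to be the pushforward of a fixed measure by a generator $f$ gives an objective $\mathcal G(\psi,f,\varphi)$ that need not be convex. Below, $\mathcal K$ and $\mathcal G$ are arbitrary functions satisfying the stated assumptions.

## 5 Minimax Analysis

We state the two theorems under the assumptions that our proofs use. Section 6 checks that they cover the hypotheses of FOSS.

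### 5.1 Convex-concave setting

Equip the three spaces with inner products, not necessarily complete. Let $S_1,S_2\subset\mathcal C(X)$ and $S'\subset\mathcal P(X)\subset\mathcal M(X)$ be convex. Put $S=S_1\times S'\times S_2$, and for $\mathcal K:S\to\mathbb R$ consider

$$
\min_{(\psi,\mu)\in S_1\times S'}\ \max_{\varphi\in S_2}\ \mathcal K(\psi,\mu,\varphi).
$$

A minimax solution is a point $(\psi_*,\mu_*,\varphi_*)\in S$ such that, throughout $S$,

$$
\mathcal K(\psi_*,\mu_*,\varphi)\le\mathcal K(\psi_*,\mu_*,\varphi_*)\le\mathcal K(\psi,\mu,\varphi_*). \tag{3}
$$

**Assumption 2.** The following hold on $S$.

- (i) $\mathcal K$ is jointly convex in $(\psi,\mu)$ and concave in $\varphi$.
- (ii) $\mathcal K$ is $B$-Lipschitz in each variable separately.
- (iii) Every section $F=\mathcal K(\cdot,\mu,\varphi)$ satisfies $F(\psi')-F(\psi)-dF_\psi(\psi'-\psi)\le\frac L2\|\psi'-\psi\|^2$.

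**Definition 3.** A gradient descent sequence with step sizes $\alpha_n>0$ is a sequence in $S$ satisfying

$$
\begin{aligned}
\psi_{n+1}&\in\operatorname*{argmin}_{\psi\in S_1}\Big\{d\mathcal K(\cdot,\mu_n,\varphi_n)_{\psi_n}(\psi-\psi_n)+\tfrac1{2\alpha_n}\|\psi-\psi_n\|^2\Big\},\\
\mu_{n+1}&\in\operatorname*{argmin}_{\mu\in S'}\Big\{d\mathcal K(\psi_n,\cdot,\varphi_n)_{\mu_n}(\mu-\mu_n)+\tfrac1{2\alpha_n}\|\mu-\mu_n\|^2\Big\},\\
\varphi_{n+1}&\in\operatorname*{argmax}_{\varphi\in S_2}\Big\{d\mathcal K(\psi_n,\mu_n,\cdot)_{\varphi_n}(\varphi-\varphi_n)-\tfrac1{2\alpha_n}\|\varphi-\varphi_n\|^2\Big\}.
\end{aligned}
$$

Let $\widehat\psi_N,\widehat\mu_N,\widehat\varphi_N$ be the averages of the iterates $0,\dots,N-1$ with weights proportional to $\alpha_n$, and set

$$
C_s:=\sup_{\psi\in S_1}\|\psi-\psi_0\|^2+\sup_{\mu\in S'}\|\mu-\mu_0\|^2+\sup_{\varphi\in S_2}\|\varphi-\varphi_0\|^2.
$$

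**Theorem 4.** *Under Assumption 2, every gradient descent sequence and every minimax solution satisfy, for all $N\ge1$,*

$$
\big|\mathcal K(\widehat\psi_N,\widehat\mu_N,\widehat\varphi_N)-\mathcal K(\psi_*,\mu_*,\varphi_*)\big|
\le\varepsilon_N:=\Big(\sum_{n=0}^{N-1}\alpha_n\Big)^{-1}\Big(\frac12C_s+\frac32B^2\sum_{n=0}^{N-1}\alpha_n^2\Big). \tag{4}
$$

*Proof.* See Appendix A. ∎

A constant step $\alpha$ gives $\varepsilon_N=C_s/(2\alpha N)+\frac32B^2\alpha$. For bounded $S$, the steps $\alpha_n=\alpha/\sqrt{n+1}$ give $\varepsilon_N=O(\log N/\sqrt N)$.

### 5.2 Nonconvex-concave setting

Let $S_{1,c}$, $S''_c$ and $S_{2,c}$ be nonempty closed convex subsets of three Hilbert spaces, with projections $P_\psi$, $P_f$ and $P_\varphi$. Write $x=(\psi,f)\in A:=S_{1,c}\times S''_c$. Denote its components by $x_i$ for $i\in\{\psi,f\}$, and put $|x|:=\|\psi\|+\|f\|$. We consider

$$
\min_{x\in A}\ \max_{\varphi\in S_{2,c}}\ \mathcal G(x,\varphi).
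$$

**Assumption 5.** On $A\times S_{2,c}$, the function $\mathcal G$ is real-valued and has partial Gâteaux gradients. For some $\beta,L>0$:

- (i) $\mathcal G(x,\cdot)$ is $\beta$-strongly concave.
- (ii) $\nabla_\varphi\mathcal G(x,\cdot)$ is $L$-Lipschitz.
- (iii) $\|\nabla_i\mathcal G(x,\varphi)-\nabla_i\mathcal G(x',\varphi')\|\le L(|x-x'|+\|\varphi-\varphi'\|)$ for $i\in\{\psi,f\}$.

The function $\mathcal G(x,\cdot)$ is continuous by (ii) and bounded above by Lemma 1. Strong concavity at midpoints makes every maximizing sequence Cauchy, so there is a unique maximizer $\Phi(x)$. Put

$$
G(x):=\mathcal G(x,\Phi(x)),\qquad \nabla_iG(x):=\nabla_i\mathcal G(x,\Phi(x)).
$$

The second formula is the one FOSS use for the gradient of $G$. Remark 12 verifies it.

**Definition 6.** From $(x_0,\varphi_0)\in A\times S_{2,c}$, the projected gradient descent with positive step sizes is

$$
\begin{aligned}
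\widetilde x_{i,n+1}&=x_{i,n}-\alpha_{i,n}\nabla_i\mathcal G(x_n,\varphi_n),\qquad x_{i,n+1}=P_i\widetilde x_{i,n+1},\\
\varphi_{n+1}&=P_\varphi\big(\varphi_n+\alpha_{\varphi,n}\nabla_\varphi\mathcal G(x_n,\varphi_n)\big).
\end{aligned}
$$

The gradient need not vanish at a constrained minimizer. We therefore add to it the normal vector that the projection removes:

$$
r_{i,n}:=\nabla_iG(x_n)+p_{i,n},\qquad p_{i,n}:=\frac{\widetilde x_{i,n+1}-x_{i,n+1}}{\alpha_{i,n}}. \tag{5}
$$

Whenever $P_i$ is inactive, and in particular when $x_i$ is unconstrained, $r_{i,n}$ equals $\nabla_iG(x_n)$.

**Assumption 7.** There are $C_\psi,C_f>0$ such that, for all $n$ and $i\in\{\psi,f\}$,

$$
\alpha_{\varphi,n}\le\min\Big(\frac1L,\frac1\beta\Big),\qquad
C_i\le1-\alpha_{i,n}\Big(L+\frac{4L^2}{\beta^2\alpha_{\varphi,n}}\Big).
$$

**Theorem 8.** *Under Assumptions 5 and 7, put $D:=G(x_0)-\inf_AG+\frac\beta2\|\varphi_0-\Phi(x_0)\|^2$. For all $N\ge1$,*

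$$
\sum_{n=0}^{N-1}\ \sum_{i\in\{\psi,f\}}C_i\,\alpha_{i,n}\|r_{i,n}\|^2\le D. \tag{6}
$$

*Consequently, for $i\in\{\psi,f\}$,*

$$
\Bigg\|\frac{\sum_{n=0}^{N-1}\alpha_{i,n}r_{i,n}}{\sum_{n=0}^{N-1}\alpha_{i,n}}\Bigg\|
\le\Big(\frac D{C_i}\Big)^{1/2}\Big(\sum_{n=0}^{N-1}\alpha_{i,n}\Big)^{-1/2}. \tag{7}
$$

*Proof.* See Appendix B. ∎

The same bounds hold for the usual gradient mapping (Remark 13) and for alternating updates (Remark 14). If $\kappa:=L/\beta\ge1$, we may take $\alpha_{\varphi,n}=1/L$, $\alpha_{i,n}=1/(2L(1+4\kappa^2))$ and $C_i=\frac12$. Then (7) is $O(\kappa\sqrt{LD/N})$, the order obtained by Lin et al. (2020).

## 6 Examples and Relationship to the Original Assumptions

### 6.1 Convex-concave setting

FOSS Theorem 10 asserts (4) with $6B^2$ in place of $\frac32B^2$, for compact constraint sets and $\alpha_n\le1/L$.

**Proposition 9.** *The hypotheses of FOSS Theorem 10 imply Assumption 2 with the same $B$ and $L$. Hence Theorem 4 implies that theorem.*

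*Proof.* See Appendix C.1. ∎

Although $L$ does not appear in (4), Assumption 2(iii) cannot simply be deleted.

**Example 1 (Joint convexity is not enough).** Let $\psi$ be the constant $s\in[0,1]$. Let $\mu=(1-t)\delta_a+t\delta_b$ with $t\in[0,1]$ and $a\ne b$, and let $S_2=\{0\}$. The objective $\mathcal K=-\min(s,t)$ satisfies Assumption 2(i) and (ii). At $s=t=0$, both partial differentials vanish in all feasible directions, so the iteration never moves. Its error stays equal to $1$, whereas $\varepsilon_N\to0$ for $\alpha_n=1/\sqrt{n+1}$.

### 6.2 Nonconvex-concave setting

FOSS Theorem 17 asserts (7) with $\nabla_iG(x_n)$ in place of $r_{i,n}$, and with $\widehat C$ in place of $(D/C_i)^{1/2}$, where

$$
\widehat C^2=G(x_0)-\inf_AG+\frac{C}{1-\gamma}\|\varphi_0-\Phi(x_0)\|^2.
$$

The constants $C$ and $\gamma$, together with $C_0$, $C_\psi$ and $C_f$, come from their step-size condition, FOSS Assumption 16.

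**Proposition 10.** *Under the hypotheses of FOSS Theorem 17, the bounds (6) and (7) hold with their constants $C_\psi,C_f$, and $D\le\widehat C^2$.*

*Proof.* See Appendix C.2. ∎

Thus the printed theorem becomes true once the normal term in (5) and the factor $C_i^{-1/2}$ are inserted. The next two examples show that neither can be omitted.

In both, $\psi$ and $\varphi$ are constant functions, identified with real numbers. The variable $\varphi$ is unconstrained, $f$ ranges over the zero space, and $\psi_0=\varphi_0=0$. We take

$$
L=\beta=1,\quad\alpha_{\varphi,n}=\tfrac12,\quad\alpha_{\psi,n}=\alpha_{f,n}=\alpha=10^{-3},
$$

$$
C_0=\tfrac14,\quad C=2,\quad\gamma=\tfrac78,\quad C_\psi=C_f=\tfrac12.
$$

The five conditions of FOSS Assumption 16 then read

$$
\tfrac14<\tfrac12<1,\quad 1+11.5\alpha^2\le2,\quad \tfrac34+20\alpha^2\le\tfrac78,\quad \tfrac12\le1-168.5\alpha,\quad \tfrac12\le1-164\alpha,
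$$

and all of them hold.

**Example 2 (The normal term).** Let $S_{1,c}=[0,1]$ and $\mathcal G=\psi-\frac12\varphi^2$. The iteration stays at the minimizer $\psi=0$, where $\nabla_\psi G=1$. Since $\widehat C=0$, the printed bound reads $1\le0$.

**Example 3 (The constant).** Let $S_{1,c}=\mathbb R$, fix $N>2/\alpha^2$, and let $\mathcal G=F(\psi)-\frac12\varphi^2$, where

$$
F'(s)=\min\big\{0,\ \operatorname{dist}(s,\{0,\alpha,\dots,N\alpha\})-1\big\}.
$$

This derivative is $1$-Lipschitz. For $n\le N$ we have $\psi_n=n\alpha$ and $F'(\psi_n)=-1$, so the averaged gradient has norm $1$. However,

$$
\widehat C^2=-\int_0^\infty F'(s)\,ds=N\Big(\alpha-\frac{\alpha^2}4\Big)+\frac12<N\alpha.
$$

The printed bound $\widehat C(N\alpha)^{-1/2}$ is therefore less than $1$, although no projection is active.

## 7 Conclusion

Quadratic growth at a minimizer, tested against a free comparison point, gives convergence in both settings. The convex-concave theorem holds in a stronger form than stated. The corrected nonconvex-concave theorem follows from the one-step decrease of (1), without any estimate on how the maximizer moves.

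## References

- R. I. Boţ and A. Böhm. Alternating proximal-gradient steps for (stochastic) nonconvex-concave minimax problems. *SIAM J. Optim.*, 2023.
- S. Bubeck. Convex optimization: Algorithms and complexity. *Found. Trends Mach. Learn.*, 2015.
- G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.*, 1993.
- Z. Chen, Y. Zhou, T. Xu, and Y. Liang. Proximal gradient descent-ascent: Variable convergence under KŁ geometry. arXiv:2102.04653, 2021.
- C. Chu, J. Blanchet, and P. Glynn. Probability functional descent: A unifying perspective on GANs, variational inference, and reinforcement learning. *ICML*, 2019.
- E. Cohen and M. Teboulle. Alternating and parallel proximal gradient methods for nonsmooth, nonconvex minimax: A unified convergence analysis. *Math. Oper. Res.*, 2025.
- J. M. Danskin. *The Theory of Max-Min*. Springer, 1967.
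- D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.
- M. Dong, Y. Yao, and J. Zhang. Obtaining game-stationary points for smooth nonconvex-nonconcave minimax problems via first-order methods. arXiv:2609.32970, 2026.
- T. Furuya, S. Okuda, K. Suetake, and Y. Sawada. Convergences for minimax optimization problems over infinite-dimensional spaces towards stability in adversarial training. arXiv:2312.00991, 2023. Later published in *TMLR*, 2024.
- Y.-P. Hsieh, C. Liu, and V. Cevher. Finding mixed Nash equilibria of generative adversarial networks. *ICML*, 2019.
- T. Lin, C. Jin, and M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020.
- A. Nedić and A. Ozdaglar. Subgradient methods for saddle-point problems. *J. Optim. Theory Appl.*, 2009.
- A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.
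- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- G. Tapia-Riera, C. Castera, and N. Papadakis. On the convergence of proximal algorithms for weakly-convex min-max optimization. arXiv:2603.28484, 2026.
- Z. Xu, H. Zhang, Y. Xu, and G. Lan. A unified single-loop alternating gradient projection algorithm for nonconvex-concave and convex-nonconcave minimax problems. arXiv:2006.02032, 2020.
- J. Yang, A. Orvieto, A. Lucchi, and N. He. Faster single-loop algorithms for minimax optimization without strong concavity. *AISTATS*, 2022.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

# Appendix

## A Proof of Theorem 4

We first check that the two partial differentials together give a lower bound, even on the boundary of $S_1\times S'$.

**Lemma 11.** *Under Assumption 2, fix $\varphi\in S_2$ and let $F=\mathcal K(\cdot,\cdot,\varphi)$. Then, on $S_1\times S'$,*

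$$
F(\psi',\mu')-F(\psi,\mu)\ge dF(\cdot,\mu)_\psi(\psi'-\psi)+dF(\psi,\cdot)_\mu(\mu'-\mu).
$$

*Proof.* Let $k(s,t)=F(\psi+s(\psi'-\psi),\,\mu+t(\mu'-\mu))$ on $[0,1]^2$. The quotients $(k(s,t)-k(0,t))/s$ are continuous in $t$ by (ii). By (i) and (iii), they differ from $\partial_sk(0,t)$ by at most $\frac L2s\|\psi'-\psi\|^2$. Hence $\partial_sk(0,t)$ is continuous in $t$, as a uniform limit. Convexity gives

$$
k(1,1)-k(0,0)\ge\frac{k(t,t)-k(0,0)}t\ge\partial_sk(0,t)+\frac{k(0,t)-k(0,0)}t.
$$

Let $t\downarrow0$. ∎

*Proof of Theorem 4.* Write $z=(\psi,\mu,\varphi)\in S$ and $\|z\|^2=\|\psi\|^2+\|\mu\|^2+\|\varphi\|^2$. Let $h_n(z)$ be the sum of the first two differentials in Definition 3 minus the third. This function is a pointwise limit of convex difference quotients, so it is convex. Assumption 2(ii) bounds it from below, while Lemma 11 and concavity in $\varphi$ bound it from above:

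$$
-\sqrt3B\|z-z_n\|\le h_n(z)\le\mathcal K(\psi,\mu,\varphi_n)-\mathcal K(\psi_n,\mu_n,\varphi). \tag{8}
$$

The point $z_{n+1}$ minimizes the $2$-strongly convex function $q=2\alpha_nh_n+\|\cdot-z_n\|^2$ on $S$. The lower bound in (8) gives $q\ge-3B^2\alpha_n^2$, so Lemma 1 yields $q(z)\ge\|z-z_{n+1}\|^2-3B^2\alpha_n^2$. With the upper bound in (8), this becomes

$$
2\alpha_n\big[\mathcal K(\psi_n,\mu_n,\varphi)-\mathcal K(\psi,\mu,\varphi_n)\big]\le\|z-z_n\|^2-\|z-z_{n+1}\|^2+3B^2\alpha_n^2.
$$

Summing over $n<N$ and applying Jensen's inequality, we get

$$
\mathcal K(\widehat\psi_N,\widehat\mu_N,\varphi)-\mathcal K(\psi,\mu,\widehat\varphi_N)\le\varepsilon_N\qquad\text{for all }z\in S. \tag{9}
$$

By (3), the choices $z=(\psi_*,\mu_*,\widehat\varphi_N)$ and $z=(\widehat\psi_N,\widehat\mu_N,\varphi_*)$ give the two sides of (4). ∎

## B Proof of Theorem 8

*Proof.* Define $W$ by (1), with the supremum over $S_{2,c}$. Fix $n$, drop it from the notation, and mark the next iterate by $+$. Put $\eta=\alpha_{\varphi,n}$ and $t=\beta\eta\in(0,1]$. For an arbitrary $v\in S_{2,c}$, let

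$$
a=\|v-\Phi(x)\|,\qquad b=\|\varphi-\Phi(x)\|.
$$

Lemma 1 gives

$$
\mathcal G(x,v)\le G(x)-\tfrac\beta2a^2. \tag{10}
$$

Testing (1) at $\Phi(x)$ bounds $W$ from below. Combining (10) with $\|v-\varphi\|^2\le2a^2+2b^2$ bounds it from above:

$$
G(x)+\tfrac\beta4b^2\le W(x,\varphi)\le G(x)+\tfrac\beta2b^2. \tag{11}
$$

**First, the ascent step.** The point $\varphi^+$ minimizes

$$
q(v)=\|v-\varphi\|^2-2\eta\big[\mathcal G(x,\varphi)+\langle\nabla_\varphi\mathcal G(x,\varphi),v-\varphi\rangle\big]
$$

on $S_{2,c}$. Strong concavity gives $q(v)\le(1-t)\|v-\varphi\|^2-2\eta\,\mathcal G(x,v)$. Integrating Assumption 5(ii) from $\varphi$ to $\varphi^+$ and using $\eta L\le1$ gives $q(\varphi^+)\ge-2\eta\,\mathcal G(x,\varphi^+)\ge-2\eta\,G(x)$. By Lemma 1,

$$
\|v-\varphi^+\|^2\le q(v)-q(\varphi^+)\le(1-t)\|v-\varphi\|^2+2\eta\big[G(x)-\mathcal G(x,v)\big]. \tag{12}
$$

Multiply by $\beta/4$ and add $\mathcal G(x,v)$. Then use (1), (10) and (11):

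$$
\begin{aligned}
\mathcal G(x,v)+\tfrac\beta4\|v-\varphi^+\|^2
&\le(1-t)\Big[\mathcal G(x,v)+\tfrac\beta4\|v-\varphi\|^2\Big]+\tfrac t2\big[\mathcal G(x,v)+G(x)\big]\\
&\le(1-t)W(x,\varphi)+t\Big[G(x)-\tfrac\beta4a^2\Big]\\
&\le W(x,\varphi)-\tfrac{\beta t}4(a^2+b^2).
\end{aligned} \tag{13}
$$

**Second, the descent step.** For $x'\in A$, travel from $x$ to $x'$ by changing first $\psi$ and then $f$ along straight segments. After distance $\tau$, the relevant partial gradient of $\mathcal G(\cdot,v)$ is within $L(a+\tau)$ of $\nabla_iG(x)$, by Assumption 5(iii). Integration gives

$$
\Big|\mathcal G(x',v)-\mathcal G(x,v)-\sum_i\langle\nabla_iG(x),x_i'-x_i\rangle\Big|\le La|x'-x|+\tfrac L2|x'-x|^2. \tag{14}
$$

Write $x_i^+=x_i-\alpha_iw_i$. Then $w_i=\nabla_i\mathcal G(x,\varphi)+p_i$, so $\|r_i-w_i\|\le Lb$. Moreover, $\langle p_i,w_i\rangle\le0$ by (2). The number

$$
m_i:=\tfrac12\big(\|r_i+w_i\|+\|r_i-w_i\|\big)
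$$

is at least $\|r_i\|$ and at least $\|w_i\|$. By the polarization identity,

$$
\langle\nabla_iG(x),w_i\rangle\ge\langle r_i,w_i\rangle=m_i\big(m_i-\|r_i-w_i\|\big)\ge m_i^2-Lb\,m_i.
$$

Put $\sigma=\sum_i\alpha_im_i\ge|x^+-x|$. Then (14) with $x'=x^+$ yields

$$
\mathcal G(x^+,v)-\mathcal G(x,v)\le-\sum_i\alpha_im_i^2+L\sigma(a+b)+\tfrac L2\sigma^2. \tag{15}
$$

**Finally, add (13) and (15).** Completing the squares gives

$$
L\sigma(a+b)-\tfrac{\beta t}4(a^2+b^2)\le\frac{2L^2\sigma^2}{\beta t},
$$

and the resulting upper bound no longer depends on $v$. Take the supremum over $v$, and then use $\sigma^2\le2\sum_i\alpha_i^2m_i^2$ and Assumption 7:

$$
W(x^+,\varphi^+)-W(x,\varphi)\le-\sum_i\alpha_im_i^2+\Big(\frac L2+\frac{2L^2}{\beta^2\eta}\Big)\sigma^2\le-\sum_iC_i\alpha_im_i^2. \tag{16}
$$

By (11), $W(x_0,\varphi_0)-W(x_N,\varphi_N)\le D$. Since $\|r_i\|\le m_i$, summing (16) proves (6). Convexity of the squared norm gives (7). ∎

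**Remark 12 (The gradient formula).** Taking $v=\Phi(x)$ in (14) bounds $G(x')$ from below. Combining (14) with (10) and maximizing over $a$ bounds it from above. The result is

$$
-\frac L2|x'-x|^2\le G(x')-G(x)-\sum_i\langle\nabla_iG(x),x'_i-x_i\rangle\le\Big(\frac L2+\frac{L^2}{2\beta}\Big)|x'-x|^2.
$$

So the vectors $\nabla_iG(x)$ do represent the derivative of $G$ on $A$.

**Remark 13 (The gradient mapping).** Let $\rho_i=\big(x_i-P_i(x_i-\alpha_i\nabla_iG(x))\big)/\alpha_i$. Apply (2) to this projection and to $x_i^+=P_i\widetilde x_i^+$, testing each against the other. This gives

$$
\langle\rho_i-\nabla_iG(x),\rho_i-w_i\rangle\le0,\qquad\langle p_i,w_i-\rho_i\rangle\le0.
$$

Their sum is $\langle\rho_i-r_i,\rho_i-w_i\rangle\le0$. Thus $\rho_i$ lies in the ball with diameter $[r_i,w_i]$, and $\|\rho_i\|\le m_i$. By (16), Theorem 8 also holds with $\rho_i$ in place of $r_i$.

**Remark 14 (Alternating updates).** Taking $v=\Phi(x)$ in (12) gives $\|\varphi^+-\Phi(x)\|\le b$. The proof is therefore unchanged if the descent step uses $\nabla_i\mathcal G(x,\varphi^+)$. With one minimizing variable and constant steps, (16) allows every $\alpha<(L/2+2\kappa^2/\eta)^{-1}$. For $\kappa\ge1$ this includes every $\alpha<\eta/(2.5\kappa^2)$. It thus contains the range $\alpha<\eta/(2\sqrt2\kappa^2)$ that Tapia-Riera et al. (2026, Table 1) obtain with a common Lipschitz constant.

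## C Proofs in Section 6

### C.1 Proof of Proposition 9

Parts (i) and (iii) of Assumption 2 are contained in FOSS Assumptions 4 and 7(i).

For (ii), let $F$ be one of the proper, lower semicontinuous convex sections $\mathcal K(\cdot,\mu,\varphi)$, $\mathcal K(\psi,\cdot,\varphi)$ and $-\mathcal K(\psi,\mu,\cdot)$. We use the usual conventions for conjugates. The concave section is negated, a sign that FOSS omit, and a section known to be convex only on its constraint set is extended by $+\infty$.

FOSS Assumption 5 says that, for each feasible $u$, the function $\lambda\mapsto\langle\lambda,u\rangle-F^\star(\lambda)$ has a maximizer of dual norm at most $B$. Here the bracket pairs measures with functions. The Fenchel–Moreau theorem states that a proper, lower semicontinuous convex $F$ satisfies $F(u)=\sup_\lambda\{\langle\lambda,u\rangle-F^\star(\lambda)\}$. Thus $F(u)$ is finite, and the maximizer $\lambda$ at $u$ satisfies

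$$
F(u)-F(u')\le\langle\lambda,u-u'\rangle\le B\|u-u'\|
$$

for every feasible $u'$. Exchanging $u$ and $u'$ proves (ii). ∎

### C.2 Proof of Proposition 10

Assumption 5 follows from FOSS Assumptions 11–13 and conditions (a)–(g) of their Assumption 14, by the triangle inequality. In their condition (c), the second $\varphi_1$ on the left is a misprint for $\varphi_2$. The constraint sets are closed because the projections onto them are assumed to exist.

Write $\eta=\alpha_{\varphi,n}$. After nonnegative terms are discarded, FOSS Assumption 16 gives

$$
C_0<\eta<\min\Big(\frac1L,\frac1\beta\Big),\qquad C\ge L,\qquad0<1-\gamma\le\beta^2\eta^2,
$$

$$
C_i\le1-L\alpha_{i,n}-\frac{2L^2\alpha_{i,n}}{\beta^2}\cdot\frac C{1-\gamma}\Big(1+\frac1{\beta C_0}\Big).
$$

If $S_{2,c}$ contains two points, Assumption 5(i) and (ii) force $\beta\le L$. Hence

$$
\frac C{1-\gamma}\ge\frac L{\beta^2\eta^2}\ge\frac1\eta\ge\beta,\qquad1+\frac1{\beta C_0}\ge2.
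$$

These inequalities give Assumption 7 and $D\le\widehat C^2$.

If $S_{2,c}$ is a single point, then $a=b=0$ throughout Appendix B. The term $2L^2/(\beta^2\eta)$ is then absent from (16), so $C_i\le1-L\alpha_{i,n}$ suffices, and $D=\widehat C^2$. ∎
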